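# Randomized Mixed-Integer Programs Without a Duality Gap Under Faithful Convexity and Rationality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rockafellar proved that a consistent program with faithfully convex data on $R^n$ has no duality gap. We extend his theorem to integer variables, where the Lagrangian dual has to be compared with the program in *randomized* solutions. The two values agree whenever that program is consistent, provided that the dualized constraints are sums of faithfully convex and univariate convex functions, the other constraints are, for instance, convex polynomials, and certain subspaces determined by the constraints are rational. The objective may be any finite convex function, and periodic nonconvex terms are allowed. Neither a Slater point nor boundedness is needed. For faithfully convex constraints on a full mixed-integer lattice, the rationality condition is shown to be exact.

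Consider the program

$$(P)\qquad \text{minimize } f_0(x) \text{ over } C \text{ subject to } f_1(x)\le 0,\dots,f_m(x)\le 0,$$

in which the functions are finite on $C\subset R^n$, but $C$ need not be convex. Its Lagrangian dual $(P^*)$ consists in maximizing over $R^m_+$ the function

$$g(y)=\inf\{L(x,y)\mid x\in C\},\qquad L(x,y)=f_0(x)+\sum_{i=1}^m y_if_i(x).$$

The dual cannot tell points of $C$ from mixtures of such points. Call a finitely supported probability measure $\mu$ on $C$ a *lottery*, and write $\mu(f)$ for the mean of $f$. The randomized program

$$(\bar P)\qquad \text{minimize } \mu(f_0) \text{ over all lotteries subject to } \mu(f_1)\le 0,\dots,\mu(f_m)\le 0$$

satisfies

$$\sup(P^*)\le\inf(\bar P)\le\inf(P). \tag{1}$$

For convex data, the second inequality is an equation, by Jensen's inequality. In general, $(\bar P)$ is the master problem of column generation, and one wants to know when the first inequality is an equation.

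Rockafellar (Ref. 1) showed that consistency suffices if $C=R^n$ and the $f_i$ are *faithfully convex*: finite, convex, and affine on a line as soon as they are affine on a nondegenerate segment of it. Kummer (Ref. 3) treated *weakly analytic* constraints, defined in the same way with "constant" in place of "affine". Tseng (Ref. 4) obtained the conclusion for separable functions and for certain extended-real-valued weakly analytic functions. Criteria involving behavior at infinity appear in Refs. 5–7. These results concern convex sets $C$.

For nonconvex $C$, the equivalence of dualization and convexification is known under conditions of Slater or compactness type (Refs. 8–9). Geoffrion's theorem (Ref. 10) needs no such condition when everything is linear and $C$ is the set of mixed-integer points of a rational polyhedron, the convex hull of $C$ being then polyhedral (Ref. 11). Dey, Meunier, and Morán (Ref. 12) gave counterexamples and sufficient conditions for Geoffrion's conclusion on other sets.

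Bank and Mandel (Ref. 13) established stability properties of $(P)$ itself for quasiconvex polynomials with rational coefficients. Such stability does not extend to faithfully convex functions. If $-x_2$ is minimized over $Z^2$ subject to $e^{-x_1}+x_2^2\le 1+\epsilon$, the value is $0$ for $\epsilon=0$ and $-1$ for small $\epsilon>0$.

Here we show that the theorem of Ref. 1 nevertheless survives the introduction of integer variables, as a statement about $(\bar P)$, and we identify the arithmetic condition that it then requires.

Fix $G=Z^p\times R^{n-p}$, where $0\le p\le n$. A set or function is *periodic* if it is invariant under translations from $G$. A subspace is *rational* if it is spanned by its points in $G$. A *ridge function* has the form $\theta(\langle a,x\rangle)$, with $a\neq0$ and $\theta$ closed, proper, and convex on $R$.

Let $\psi$ be a closed proper convex function. A vector $d$ is a *recession vector* of $\psi$ if $\psi(x+d)\le\psi(x)$ for all $x$. We say that $\psi$ is *affine along* $d$ if, for some $\sigma$, one has $\psi(x+td)=\psi(x)+\sigma t$ for all $x$ and $t$. These vectors form the *lineality space* of $\psi$, and those with $\sigma=0$ form its *constancy space*. If $\psi$ is bounded above on one half-line with direction $d$, then $d$ is a recession vector. If $\psi$ is finite and affine on one line with direction $d$, then it is affine along $d$ (Ref. 2, Theorems 8.6 and 8.8).

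Our programs have the form

$$f_i=\varphi_i+\pi_i,\qquad C=\{x\in D\cap\operatorname{dom}\varphi_0\mid h_j(x)\le0,\ j\in J\}. \tag{2}$$

Here $D$ is a closed periodic set, $J$ is finite, and each $\pi_i$ is finite, lower semicontinuous, and periodic, hence bounded below. The mixed-integer case is $D=G$, $\pi_i=0$. The hypotheses are as follows.

**(A)** For $i\ge1$, $\varphi_i$ is a finite sum of faithfully convex functions and ridge functions. The function $\varphi_0$ is an arbitrary finite convex function on $R^n$ plus finitely many (possibly no) ridge functions that take the value $+\infty$. All these summands, except the arbitrary one, are called *terms*. Moreover, $\operatorname{dom}\varphi_0\subset\operatorname{dom}\varphi_i$ for every $i$.

**(B)** Each $h_j$ is finite and convex on $R^n$, and is affine along each of its recession vectors.

**(R)** Every intersection formed from lineality spaces of terms and constancy spaces of functions $h_j$ is rational.

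**Theorem 1.** Let the data (2) satisfy (A), (B), and (R). If $(\bar P)$ is consistent, in particular if $(P)$ is, then

$$\inf(\bar P)=\sup(P^*).$$

If in addition this value is finite and $D$ is discrete, as when $D=G=Z^n$, then the supremum is attained.

Convex polynomials satisfy (B), because a nonincreasing convex polynomial in one variable is affine. Condition (R) holds whenever the spaces in it are defined by rational linear equations. This is so if the $h_j$ are convex polynomials with rational coefficients, the ridge functions have rational $a$, and the remaining terms have the form $\kappa(Ax)+\ell(x)$ with $\kappa$ strictly convex, $A$ rational, and $\ell$ affine. No arithmetic condition is placed on $\kappa$, on $\ell$, or on the finite part of the objective.

Taking all $f_i$ affine, with arbitrary real coefficients, one obtains Geoffrion's theorem for the mixed-integer points of any finite system of rational convex polynomial inequalities. Taking $D=R^n$ and $G=Z^n$, one obtains a theorem on continuous programs with nonconvex terms such as $\cos 2\pi x_1$.

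If $p=0$, then (R) is automatic, the program is convex, and Theorem 1 asserts that $\inf(P)=\sup(P^*)$. It thus contains the theorem of Ref. 1, as well as the case of closed separable functions under the domain inclusion in (A). Kummer's result follows too. Indeed, $e^{f_i}-1$ is faithfully convex when $f_i$ is weakly analytic, and this substitution does not affect the lower semicontinuity of the perturbation function at $0$, which characterizes the absence of a gap. Our contribution is the case $p>0$. We do not recover the second result of Ref. 4 or the criteria of Refs. 5–7.

The next theorem is a converse.

**Theorem 2.** Let $C=G$, and let $\varphi_1,\dots,\varphi_m$ be faithfully convex functions whose lineality spaces have an intersection that is not rational. Then there are affine functions $\ell_i$ and a finite polyhedral convex function $f_0$ such that, with $f_i=\varphi_i-\ell_i$ for $i\geq 1$,

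$$\inf(P)=\inf(\bar P)=0,\qquad \sup(P^*)=-1.$$

For faithfully convex constraints on $C=G$, therefore, (R) is necessary and sufficient for the equation in Theorem 1 to hold for all finite convex objectives, all subsystems, and all consistent affine shifts of the constraints.

Two examples bear on the other hypotheses. In both, $\inf(\bar P)=0$ and $\sup(P^*)=-1$.

First, weak analyticity is not enough once there are integer variables. Let $C=Z^2\times\{0,1\}$, write $\xi=(x_1,x_2)$, and let $b\in R^2$ be a unit vector of irrational slope. Put

$$f_0=-x_3,\qquad f_1=|\xi|+x_3^2-2x_3,\qquad f_2=x_3-\langle b,\xi\rangle .$$

The function $f_1$ is constant on no nondegenerate segment, and the lineality spaces of $f_1,f_2$ are $\{0\}$ and $R^3$. On $C$, the sum $f_1+f_2=|\xi|-\langle b,\xi\rangle$ is positive unless $\xi=0$. Hence a feasible lottery has $\xi=0$, and then $x_3=0$. Now choose $\xi_k\in Z^2$ and $t_k\to\infty$ with $\xi_k-t_kb\to0$. The lottery with mass $1/t_k$ at $(\xi_k,1)$ and the rest at $(0,0,1)$ has mean objective $-1$, while its constraint means tend to $0$. Thus $g\le-1=g(0)$.

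Second, (B) cannot be replaced by faithful convexity. Let $C$ be given by

$$x_1\in\{0,1\},\qquad x_2\ge0,\qquad e^{-x_3}\le x_2+1-x_1,$$

and let $f_0=-x_1$, $f_1=x_2$. A feasible lottery has $x_2=0$, and therefore $x_1=0$. The points $(1,e^{-k},k)$ show that $g\le-1=g(0)$.

The proof of Theorem 1 uses facial reduction (Ref. 14), a form of which is already present in Ref. 1. Discarding constraints along a recession vector is a familiar device (Ref. 13), and so is the approximation of half-lines by lattice points (Ref. 15). The main step is Lemma 2, which restores a constraint by a linear penalty although the sets involved are unbounded and nonconvex.

**Lemma 1.** Let $V$ be a rational subspace, $S$ a subspace of $V$, and $d\in V$. There is a rational subspace $T$, with $S+Rd\subset T\subset V$, having the following property. For every $u\in T$, there are sequences such that

$$w_k=u+e_k+t_kd+s_k\in G\cap T,\qquad e_k\in T,\quad e_k\to0,\quad t_k\to\infty,\quad s_k\in S. \tag{3}$$

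**Proof.** Let $\Lambda$ be the lattice generated by a basis of $V$ taken from $G$. Among the subspaces that contain $S+Rd$ and are spanned by vectors of $\Lambda$, let $T$ have least dimension.

By Kronecker's theorem, a subgroup of $T$ is dense unless some nonzero linear form on $T$ takes only integer values on it. For the subgroup $(\Lambda\cap T)+S+Rd$, such a form would vanish on $S+Rd$, and its kernel would contradict the minimality of $T$. So this subgroup is dense, which gives (3) except for $t_k\to\infty$.

By Dirichlet's theorem, there are arbitrarily large $t$ for which $td$ is arbitrarily near to $\Lambda\cap T$. Adding such numbers to the $t_k$, and the nearby lattice points to the $w_k$, completes the proof. ∎

**Lemma 2.** Let $F_l=\psi_l+\rho_l$, $l=0,\dots,r$, where $r\ge1$, be data of the form (2) satisfying (A), (B), and (R), with convex parts $\psi_l$ and periodic parts $\rho_l$. Let $C_0$ be the corresponding set in (2), and put

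$$C_l=\{x\in C_{l-1}\mid F_l(x)=0\},\qquad l=1,\dots,r.$$

Assume that $F_l\ge0$ on $C_{l-1}$ for $l=1,\dots,r$, that $C_r\ne\emptyset$, and that $F_0\ge\gamma$ on $C_r$, where $\gamma\in R$. Then, for every $\gamma'<\gamma$, there is $t\ge0$ such that

$$F_0+tF_r\ge\gamma'\quad\text{on } C_{r-1}. \tag{4}$$

If $D$ is discrete, the same is true for $\gamma'=\gamma$.

**Proof.** Fix $x_0\in C_r$. Let $S$ be a rational subspace along which all the $\psi_l$ and $h_j$ are constant; $\{0\}$ is one such subspace. We use induction on $n-\dim S$. When $S=R^n$, the first of the following cases applies.

*Case 1: every recession vector common to all the $\psi_l$ and $h_j$ lies in $S$.*

If (4) fails for every $t$, there are $x_k\in C_{r-1}$ with

$$F_0(x_k)+kF_r(x_k)<\gamma'. \tag{5}$$

Translations from $G\cap S$ preserve all the data. Since $S$ is rational, we may therefore assume that the orthogonal projections of the $x_k$ on $S$ are bounded.

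Suppose that, along a subsequence, $|x_k|\to\infty$ and $x_k/|x_k|\to d$. Then $d$ is a unit vector orthogonal to $S$. The values $h_j(x_k)$ and $\psi_l(x_k)$, $0\le l<r$, are bounded above. Since $\psi_0$ has an affine minorant, (5) also gives $F_r(x_k)=o(|x_k|)$. Thus each function $\chi$ among the $\psi_l$ and $h_j$ satisfies $\limsup\chi(x_k)/|x_k|\le0$. By convexity and closedness, for $t\geq 0$,

$$\chi(x_0+td)\le\liminf_k\chi\big((1-t/|x_k|)x_0+(t/|x_k|)x_k\big)\le\chi(x_0).$$

So $d$ is a common recession vector outside $S$, which is excluded.

Hence a subsequence of $x_k$ converges to some $x$. Along it, $F_0(x_k)$ is bounded below, so that $F_r(x_k)\to0$ by (5). Lower semicontinuity gives $F_0(x)\le\gamma'$, $x\in C_0$, and $F_l(x)\le0$ for $l\ge1$. It follows successively that $x\in C_1,\dots,x\in C_r$. This is a contradiction if $\gamma'<\gamma$. If $D$ is discrete, the subsequence is eventually equal to $x$. Then (5) gives $F_0(x)<\gamma'$, a contradiction also for $\gamma'=\gamma$.

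*Case 2: there is a common recession vector $d\notin S$.*

We shall construct new data that are constant along a larger rational subspace. Let $H=\{x_0+td\mid t\ge0\}$, and let $\tilde J$ be the set of $j$ for which $h_j$ is constant along $d$. Let $V$ be the intersection of the constancy spaces of the $h_j$, $j\in\tilde J$, and of those lineality spaces of terms that contain $d$. (An empty intersection is $R^n$.)

By (R), $V$ is rational. It contains $S$, since a sum of convex functions is constant on a line only if every summand is affine there. Take $T$ from Lemma 1. For $u\in T$, the symbols $w_k,e_k,t_k$ refer to (3). The vectors $s_k$ do not affect the values of the $\psi_l$ and $h_j$.

By (B), the functions $h_j$, $j\notin\tilde J$, are affine along $d$ with negative slope. Hence, for every $x$,

$$h_j(x+w_k)=h_j(x)\quad(j\in\tilde J),\qquad h_j(x+w_k)\to-\infty\quad(j\notin\tilde J). \tag{6}$$

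Next, for $0\le l\le r$ and $x\in\operatorname{dom}\psi_l+T$, we have

$$x+w_k\in\operatorname{dom}\psi_l\ \text{ for large }k,\qquad\limsup_k\psi_l(x+w_k)\le\psi_l(x+u). \tag{7}$$

To see this, consider a ridge term of $\psi_l$ that takes the value $+\infty$. If $\langle a,d\rangle=0$, its lineality space $a^\perp$ contains $T$, so the term is a finite constant on $x+T$. If $\langle a,d\rangle\ne0$, then, since the term is finite on $H$, any point is moved into the interior of its domain by adding a large multiple of $d$. All other summands are continuous. Thus, for a suitable fixed $t\ge0$, the restriction of $\psi_l$ to $x+T$ is finite and continuous near $x+u+td$. For large $k$,

$$\psi_l(x+w_k)\le\psi_l(x+u+e_k+td)\longrightarrow\psi_l(x+u+td)\le\psi_l(x+u),$$

which proves (7).

Let $q\in\{0,\dots,r\}$ be the largest index such that $\psi_1,\dots,\psi_q$ are constant on $H$. For $1\le l\le q$, every term of $\psi_l$ is affine on $H$. A term whose lineality space does not contain $d$ cannot then be faithfully convex. It is a ridge function with $\langle a,d\rangle\ne0$, and it coincides with an affine minorant of itself on the half-space

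$$\{x\mid\langle a,d\rangle\langle a,x-x_0\rangle\ge0\}.$$

Replace each such term by that minorant, and call the resulting sum $\tilde\psi_l$. Then $\tilde\psi_l\le\psi_l$, with equality on $H$.

All terms of $\tilde\psi_l$ are affine along $T$. Hence $\tilde\psi_l(x+v)=\tilde\psi_l(x)+\lambda_l(v)$ for $v\in T$, where $\lambda_l$ is linear and $\lambda_l(d)=0$. For every $x$, the point $x+u+e_k+t_kd$ eventually lies in all the above half-spaces. Consequently,

$$\psi_l(x+w_k)=\tilde\psi_l(x)+\lambda_l(u+e_k)\quad\text{for large }k,\qquad1\le l\le q. \tag{8}$$

We claim that all $\lambda_l$ vanish and that $q=r$. By (6), (7), and the periodicity of $D$, we have $x_0+w_k\in C_0$ for large $k$. Suppose that $l\le q$ and that $\lambda_1,\dots,\lambda_{l-1}$ vanish. By (8) and the periodicity of the $\rho$'s, we have $x_0+w_k\in C_{l-1}$ for large $k$, and so

$$0\le F_l(x_0+w_k)=\lambda_l(u+e_k).$$

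In the limit, $\lambda_l(u)\ge0$. As $u\in T$ is arbitrary, $\lambda_l=0$.

It follows that $x_0+w_k\in C_q$ for large $k$. If $q<r$, then $F_{q+1}(x_0+w_k)\ge0=F_{q+1}(x_0)$, and (7) yields

$$\psi_{q+1}(x_0+u)\ge\psi_{q+1}(x_0)\quad\text{for all }u\in T.$$

Since $d\in T$ is a recession vector, $\psi_{q+1}$ is then constant on $H$, contrary to the choice of $q$. The claim is proved.

Now define

$$\tilde\psi_0(x)=\inf_{u\in T}\psi_0(x+u),\qquad\tilde F_l=\tilde\psi_l+\rho_l\quad(0\le l\le r),$$

$$\tilde C_0=\{x\in D\cap(\operatorname{dom}\psi_0+T)\mid h_j(x)\le0,\ j\in\tilde J\},$$

and let $\tilde C_l$ be the zero set of $\tilde F_l$ in $\tilde C_{l-1}$. Given $x\in\tilde C_0$ and $\beta>\tilde F_0(x)$, choose $u\in T$ with $\psi_0(x+u)+\rho_0(x)<\beta$. By (6)–(8), the point $x'=x+w_k$ satisfies, for large $k$,

$$x'\in C_0,\qquad F_0(x')<\beta,\qquad F_l(x')=\tilde F_l(x)\quad(1\le l\le r).$$

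In particular, $x\in\tilde C_l$ implies $x'\in C_l$. Therefore $\tilde F_l\ge0$ on $\tilde C_{l-1}$ for $l\geq 1$, and $\tilde F_0\ge\gamma$ on $\tilde C_r$. Since $C_0\subset\tilde C_0$ and $\tilde F_l\le F_l$, we also obtain successively $C_l\subset\tilde C_l$.

It remains to check the form of the new data. Write $\psi_0=\psi'+\psi''$, where $\psi''$ is the sum of the terms of $\psi_0$ with $\langle a,d\rangle=0$. These terms are constant along $T$, so

$$\tilde\psi_0(x)=\inf_{u\in T}\psi'(x+u)+\psi''(x).$$

The infimum is convex in $x$. It is nowhere $+\infty$, because $\psi'(x+td)$ is finite for large $t$. It is finite at $x_0$, because $\tilde F_0(x_0)\ge\gamma$. An improper convex function equals $-\infty$ throughout the relative interior of its domain (Ref. 2, Theorem 7.2), so the infimum is finite everywhere.

Moreover, $\operatorname{dom}\tilde\psi_0=\operatorname{dom}\psi_0+T\subset\operatorname{dom}\tilde\psi_l$, and every new term is either an old term or affine. Thus the new data satisfy all the hypotheses of the lemma, with the same $D$. Their convex parts, and the $h_j$ with $j\in\tilde J$, are constant along the rational subspace $T$, and $\dim T>\dim S$.

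By induction, $\tilde F_0+t\tilde F_r\ge\gamma'$ on $\tilde C_{r-1}$ for some $t\ge0$. This implies (4). ∎

**Proof of Theorem 1.** Put $\alpha=\inf(\bar P)$. In view of (1), only the case of finite $\alpha$ needs proof. Write $f=(f_1,\dots,f_m)$ and $R^m_-=-R^m_+$.

Starting from $C_0=C$, we construct sets $C_l$, each of which carries every feasible lottery. Given $C_l$, let $U_l$ be the convex hull of $f(C_l)$. This set meets $R^m_-$. Stop if $\operatorname{ri}U_l$ meets $R^m_-$.

Otherwise, since $R^m_-$ is polyhedral, some hyperplane separates $R^m_-$ from $U_l$ without containing $U_l$ (Ref. 2, Theorem 20.2). As $R^m_-$ is a cone meeting $U_l$, this hyperplane passes through the origin. So there is $\eta^{l+1}\in R^m_+$ such that

$$F_{l+1}=\langle\eta^{l+1},f\rangle$$

is nonnegative on $C_l$ and not identically zero there. Let $C_{l+1}$ be its zero set in $C_l$. A feasible lottery has $\mu(F_{l+1})\le0$ and is therefore carried by $C_{l+1}$. Since $\dim U_{l+1}<\dim U_l$, the construction stops at some $r\le m$.

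For $v\in R^m$, let $\omega(v)$ be the infimum of $\mu(f_0)$ over the lotteries on $C_r$ with $\mu(f)=v$. The function $\omega$ is convex, its effective domain is $U_r$, and its infimum over $R^m_-$ is $\alpha$. It is finite at a point of $R^m_-\cap\operatorname{ri}U_r$, and hence is proper.

A convex program with finite value, affine constraints, and a feasible point in the relative interior of the domain of its objective has a Kuhn–Tucker vector (Ref. 2, Theorem 28.2). Thus there is $y^r\in R^m_+$ with $\omega(v)+\langle y^r,v\rangle\ge\alpha$ for all $v$. In particular,

$$L(\cdot,y^r)\ge\alpha\quad\text{on }C_r.$$

Fix $\epsilon>0$. Suppose that $l\ge1$, $y^l\in R^m_+$, and

$$L(\cdot,y^l)\ge\alpha-(r-l)\epsilon\quad\text{on }C_l.$$

The functions $F_0=L(\cdot,y^l)$ and $F_1,\dots,F_l$ satisfy (A), (B), and (R). Here summands with coefficient zero are omitted, and the finite terms of $F_0$ are absorbed into its arbitrary finite part. The convex part of $F_0$ has the same domain as $\varphi_0$, so the corresponding set in (2) is $C$. Lemma 2 provides $t\ge0$ such that $y^{l-1}=y^l+t\eta^l$ satisfies

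$$L(\cdot,y^{l-1})\ge\alpha-(r-l+1)\epsilon\quad\text{on }C_{l-1}.$$

After $r$ steps, we have $g(y^0)\ge\alpha-r\epsilon$. Hence $\sup(P^*)=\alpha$. If $D$ is discrete, Lemma 2 permits $\epsilon=0$, and then $y^0$ solves $(P^*)$. ∎

**Proof of Theorem 2.** Let $\ell_i$ be an affine minorant of $\varphi_i$ that is exact at $0$. Then $f_i\ge0$ and $f_i(0)=0$. By faithful convexity, the zero set of $f_i$ is the lineality space of $\varphi_i$, and $f_i$ is constant along this space.

Let $N$ be the intersection of the lineality spaces. By hypothesis, the span of $G\cap N$ omits some $d\in N$. Choose a linear form $\lambda$ that vanishes on $G\cap N$ and has $\lambda(d)=-1$, and put

$$f_0=\max\{\lambda,-1\}.$$

The origin is feasible, and every feasible lottery is carried by $G\cap N$. Thus $\inf(P)=\inf(\bar P)=0$.

Lemma 1, with $V=R^n$, $S=\{0\}$, and $u=0$, gives points $w_k=t_kd+e_k\in G$ with $t_k\to\infty$ and $e_k\to0$. For $i\ge1$, we have $f_i(w_k)=f_i(e_k)\to0$, while $f_0(w_k)=-1$ for large $k$. Therefore $g(y)\le-1$ for every $y\in R^m_+$, with equality at $y=0$. ∎
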